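# Joint Calibration Forces Fixed Bins

Claude

*Autonomous unpublished manuscript*

## A Rigidity Theorem for Independently Learned Scores

### Abstract

Decisions that weigh profit against welfare are often made by thresholding a weighted sum of two scores, each learned on its own. This plug-in rule is Pareto-optimal among all uses of the scores when they are jointly calibrated. We determine which learning procedures can promise joint calibration without assumptions on the outcomes. If two independent learners have joint calibration error at most $\varepsilon$ for every outcome distribution, then both are within $C\varepsilon$ of averaging over a single partition of the population, chosen before any outcome is seen. The constant $C$ is universal and the learners are arbitrary. Consequently, independent learners that can identify one relevant feature out of $m$ have a constant worst-case calibration error and a constant loss of plug-in utility, unless they use $e^{\Omega(m)}$ samples. Shared randomness removes the obstruction: $\log_2(1/\varepsilon)\pm O(1)$ shared bits are necessary and sufficient for squared error $\varepsilon$. The proof rests on a dimension-free stability theorem for families of sets that are approximately closed under Boolean operations.

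## 1 Introduction

A platform that balances engagement against content quality may obtain its two predictions from different teams, trained on different data. The same is true of a lender that balances repayment against borrower well-being. Such a division of labor is attractive because each score can be built once and the trade-off chosen later.

Rolf et al. (2020) developed the theory of these score-based policies. They showed that thresholding a weighted sum is the best use of two scores whenever each is calibrated *conditional on both*, and noted that risk minimization achieves this under suitable conditions. They left open how far the guarantee extends. A learner can calibrate its own score using its own data. Joint calibration also constrains its errors on the level sets of a score that it never sees.

One way to meet this requirement is to agree on bins in advance and report the average outcome in each. We show that, without assumptions on the outcomes, it is the only way. The result covers all pairs of independent learners, whatever their model classes, sample sizes or computing power. It persists under smooth calibration, and it has a converse.

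Three consequences follow. First, if the plug-in rule is always nearly optimal among score-based policies, then its Pareto frontier is nearly that of a fixed partition. Second, this optimality is incompatible with even the simplest feature selection, and the resulting error stays above a constant until the sample size is exponential in the number of features. Third, a short shared random seed restores feature selection, and we determine its optimal length up to an additive constant.

The main technical result concerns sets rather than scores. A family of events that is closed under Boolean operations up to probability $\varepsilon$ must be close to a genuine Boolean algebra, regardless of the size of the underlying space.

## 2 Related Work

### 2.1 Learning with Several Objectives

Rolf et al. (2020) characterize the optimal score-based policies and identify joint calibration as a sufficient condition for plug-in optimality. They appeal to Liu et al. (2019), who bound calibration error in terms of excess risk over the Bayes predictor. In our terms, a Bayes predictor averages over the partition into single points. Súkeník and Lampert (2022) and Wegel et al. (2025) study generalization and sample complexity for Pareto-optimal models. Cameron et al. (2022) compare two-stage and end-to-end decision pipelines.

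### 2.2 Calibration and Coordination

One score can be calibrated against a prescribed family of tests (Hébert-Johnson et al., 2018), at a sample cost studied by Collina et al. (2026). In our problem, each learner's tests are the possible outputs of the other.

The closest positive results are those of Błasiok et al. (2024), who obtain multicalibration from loss minimization at all but a few model sizes, and Dwork and Tankala (2025), who construct predictors that pass tests larger than themselves. In both, the good sizes depend on the target. For a prescribed circuit size, Trevisan et al. (2009) show that much larger tests cannot always be passed. We know of no earlier result that characterizes all jointly calibrated learners. Our construction with a shared seed uses the telescoping argument of Błasiok et al.

Predictors that communicate can be reconciled (Aaronson, 2005; Roth et al., 2023). Without communication, shared randomness is central to replicable learning (Impagliazzo et al., 2022), where topological arguments give lower bounds (Chase et al., 2023). Replicability compares two runs on the same target, whereas joint calibration also relates runs on different targets.

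### 2.3 Stability Theorems

Exact characterizations of conditional expectation operators are classical (Moy, 1954; Douglas, 1965). Dimension-free stability theorems are known for nearly additive set functions (Kalton and Roberts, 1983) and approximate $C^*$-algebras (Kitaev, 2024). Kitaev measures error in operator norm, which for functions is the supremum norm. Our errors are small only on average.

Our entropy lemma adapts the use of blockwise density and inner products in communication complexity (Chor and Goldreich, 1988; Göös et al., 2016, 2017). Raising entropy by sums of products goes back to Barak et al. (2006). We also use the sequential coupling of Marton (1986) and the self-correction idea of Blum et al. (1993). The versions we need are proved below.

## 3 Problem Setting: Scores from Independent Learners

Individuals have features $x$ in a finite set $\mathcal X$, with a fixed distribution $\mu$ of full support. Appendix B.2 removes finiteness for learners that use finitely many samples. Selecting an individual yields profit $y_{\mathsf P}\in[-1,1]$ and welfare $y_{\mathsf W}\in[-1,1]$. We write $\mathcal D$ for the law of $(x,y_{\mathsf P},y_{\mathsf W})$ and $f_j(x)=\mathbb E[y_j\mid x]$ for $j\in\{\mathsf P,\mathsf W\}$.

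Inner products and norms of functions on $\mathcal X$ are taken under $\mu$, and sets are identified with their indicators. For a partition $\mathcal Q$ of $\mathcal X$, the function $\mathsf E_{\mathcal Q}u$ replaces $u$ by its average on each cell. The constants $c$, $C$ and those in $O(\cdot)$ are universal.

### 3.1 Learners

**Definition 3.1 (Independent learners).** A *label law* is a conditional distribution of one outcome given $x$. A *learner* assigns to each label law a random score $\hat f:\mathcal X\to[-1,1]$. It is an *$n$-sample learner* if it accesses the label law only through $n$ i.i.d. labeled examples. In an *independent pair*, one learner is run on the profit law, another is run on the welfare law, and their outputs $\hat f_{\mathsf P},\hat f_{\mathsf W}$ are independent.

The two learners may differ, may know $\mu$, and may have been designed together. The definition includes any two algorithms trained on independent datasets. It also includes population risk minimization over any two model classes.

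### 3.2 Joint Calibration

For realized scores, let
$$\bar\mu_j(x)=\mathbb E[\,y_j\mid \hat f_{\mathsf P}(x),\hat f_{\mathsf W}(x)\,].$$
The condition of Rolf et al. is that $\bar\mu_j=\hat f_j$ for both objectives.

**Definition 3.2 (Calibration errors).** For an independent pair, set
$$\mathrm{cal}=\sup_{\mathcal D,\,j}\ \mathbb E\|\bar\mu_j-\hat f_j\|_1,\qquad
\mathrm{scal}=\sup_{\mathcal D,\,j,\,\phi}\ \big|\mathbb E\langle f_j-\hat f_j,\ \phi(\hat f_{\mathsf P},\hat f_{\mathsf W})\rangle\big|.$$
Here $\mathcal D$ ranges over distributions with marginal $\mu$, and expectations are over the scores. The tests $\phi:[-1,1]^2\to[-1,1]$ are 1-Lipschitz in each argument.

The second quantity is a form of smooth calibration error (Kakade and Foster, 2008). It satisfies $\mathrm{scal}\le\mathrm{cal}$ and is insensitive to small perturbations of the scores.

**Definition 3.3 (Distance to a fixed histogram).**
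$$\mathrm{hist}=\min_{\mathcal Q}\ \sup_{\mathcal D,\,j}\ \mathbb E\|\hat f_j-\mathsf E_{\mathcal Q}f_j\|_1 .$$

The order of quantifiers matters: one partition must serve both learners on every outcome distribution.

## 4 Pareto Frontiers with Independently Learned Scores

### 4.1 Characterizing Jointly Calibrated Learners

**Theorem 4.1 (Rigidity).** *For every $(\mathcal X,\mu)$ and every independent pair of learners,*

1. $\mathrm{hist}\le C\cdot\mathrm{cal}$;
2. $\tfrac15\,\mathrm{scal}\le\mathrm{hist}\le C\sqrt{\mathrm{scal}}$.

The proof is in Appendix B.1. The theorem assumes no linearity or continuity of the learners, and $C$ does not depend on $|\mathcal X|$ or on any sample size.

### 4.2 Efficiency of Plug-in Policies

For a trade-off $\alpha\in[0,1]$, write $y_\alpha=(1-\alpha)y_{\mathsf P}+\alpha y_{\mathsf W}$, and define $f_\alpha,\hat f_\alpha,\bar\mu_\alpha$ likewise. With a cost $t\in[-1,1]$ per selection, a policy $\pi:\mathcal X\to[0,1]$ has utility
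$$\mathcal U_{\alpha,t}(\pi)=\mathbb E[(y_\alpha-t)\pi(x)].$$
The plug-in policy is $\pi^{\rm plug}_{\alpha,t}=\mathbb I(\hat f_\alpha\ge t)$. Let $\Pi_{\rm emp}$ contain all policies that depend only on the two scores, and let $\Pi_{\mathcal Q}$ contain those constant on the cells of $\mathcal Q$. Define
$$\mathrm{gap}=\sup_{\mathcal D,\alpha,t}\ \mathbb E\Big[\max_{\pi\in\Pi_{\rm emp}}\mathcal U_{\alpha,t}(\pi)-\mathcal U_{\alpha,t}(\pi^{\rm plug}_{\alpha,t})\Big].$$

Rolf et al. take $t=0$. For learners that commute with the relabeling $y\mapsto(y-t)/2$, restricting to $t=0$ changes $\mathrm{gap}$ by at most a factor of two.

**Corollary 4.2 (Efficient plug-in frontiers are histogram frontiers).** *Every independent pair satisfies $\mathrm{gap}\le\mathrm{cal}\le2\sqrt{\mathrm{gap}}$. Moreover, there is a partition $\mathcal Q$ such that, for all $\mathcal D,\alpha,t$,*
$$\mathbb E\Big|\,\mathcal U_{\alpha,t}(\pi^{\rm plug}_{\alpha,t})-\max_{\pi\in\Pi_{\mathcal Q}}\mathcal U_{\alpha,t}(\pi)\Big|\le C\sqrt{\mathrm{gap}} .$$

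*Proof.* The best policy in $\Pi_{\rm emp}$ is $\mathbb I(\bar\mu_\alpha\ge t)$. The plug-in policy loses $|\bar\mu_\alpha-t|$ where $t$ lies between $\bar\mu_\alpha$ and $\hat f_\alpha$, and loses nothing elsewhere. This loss is at most $|\bar\mu_\alpha-\hat f_\alpha|$, which gives the first inequality. Its integral over $t\in[-1,1]$ is $(\bar\mu_\alpha-\hat f_\alpha)^2/2$. Taking $\alpha\in\{0,1\}$ gives $\mathbb E\|\bar\mu_j-\hat f_j\|_2^2\le4\,\mathrm{gap}$, and hence the second inequality.

The plug-in utility differs from $\mathbb E_x(\hat f_\alpha-t)_+$ by at most $\|\bar\mu_\alpha-\hat f_\alpha\|_1$. The optimum over $\Pi_{\mathcal Q}$ is $\mathbb E_x(\mathsf E_{\mathcal Q}f_\alpha-t)_+$. For the partition attaining $\mathrm{hist}$, the displayed expectation is therefore at most $\mathrm{cal}+\mathrm{hist}$. Now apply Theorem 4.1. ∎

### 4.3 The Conflict with Feature Selection

Let $\mu$ be uniform on $\{-1,1\}^m$. Train the profit learner on the noiseless outcome $y_{\mathsf P}=x_i$, call its output $\hat f^{(i)}$, and set
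$$\mathrm{acc}=\frac1m\sum_{i=1}^m\mathbb E\langle x_i,\hat f^{(i)}\rangle .$$
A learner that ignores joint calibration can make $\mathrm{acc}$ close to 1 with $O(\log m)$ samples.

**Corollary 4.3 (A constant error floor).** *If the profit learner in an independent pair uses $n\ge1$ samples, then*
$$\mathrm{acc}\le3\,\mathrm{hist}+\frac{2\ln(2n)}m .$$
*In particular, if $\mathrm{acc}\ge\frac12$ and $n\le\frac12e^{m/8}$, then each of $\mathrm{cal}$, $\mathrm{scal}$ and $\mathrm{gap}$ is at least a universal constant $c>0$.*

*Proof.* Let $\mathcal Q$ attain $\mathrm{hist}$, and call a cell light if its mass is below $1/(2n)$. Label the cells with independent uniform signs. A light cell contains no training point with probability at least $1/2$, and in that event the expected absolute error on it is 1. The light cells therefore have total mass at most $2\,\mathrm{hist}$.

For any other cell $Q$, put $v=\mathbb E[x\mid x\in Q]\in\mathbb R^m$. By Jensen's inequality,
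$$e^{|v|^2}\le\mathbb E[e^{v\cdot x}\mid x\in Q]\le e^{|v|^2/2}/\mu(Q),$$
so $|v|^2\le2\ln(2n)$. Thus
$$\mathrm{acc}\le\mathrm{hist}+\frac1m\sum_i\|\mathsf E_{\mathcal Q}x_i\|_2^2\le3\,\mathrm{hist}+\frac{2\ln(2n)}m .$$
Under the stated conditions $\mathrm{hist}\ge1/12$. Theorem 4.1 and Corollary 4.2 finish the proof. ∎

### 4.4 The Value of a Shared Seed

Suppose now that both learners see a seed, uniform on $K$ values, and are independent given it. The seed carries no information about the outcomes. On the same cube, let
$$\mathrm{cal}_2=\sup_{\mathcal D,\,j}\mathbb E\|\bar\mu_j-\hat f_j\|_2^2,$$
where expectations, including the one in $\mathrm{acc}$, also average over the seed.

**Theorem 4.4 (Optimal seed length).**

1. *If $n\le\frac12e^{m/8}$, every such pair of $n$-sample learners with $\mathrm{acc}\ge\frac12$ has $\mathrm{cal}_2\ge c/K$.*
2. *There is $n_0(K)$ such that, for $n\ge n_0(K)\log(2m)$, some such pair has $\mathrm{acc}\ge\frac12$ and $\mathrm{cal}_2\le2/K$.*

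*Proof.* (1) Some seed value has conditional accuracy at least $1/2$. By Corollary 4.3 and Jensen's inequality, some $\mathcal D$ produces constant squared error given that value. The value has probability $1/K$.

(2) Given the seed $s\in\{0,\dots,K-1\}$, each learner minimizes empirical squared loss over the class $\mathcal J_s$ of $[-1,1]$-valued functions of at most $2^s$ coordinates. Fix $j$. Let $L(u)=\mathbb E(y_j-u(x))^2$ and $L_s=\min_{u\in\mathcal J_s}L(u)$.

At any precision depending only on $K$, the class $\mathcal J_s$ has a supremum-norm net of size $O_K(m^{2^K})$. Hoeffding's inequality and a union bound give $\mathbb E[L(\hat f_j)\mid s]\le L_s+1/(4K)$ for the stated $n$. Since $\bar\mu_j\in\mathcal J_{s+1}$,
$$\|\bar\mu_j-\hat f_j\|_2^2=L(\hat f_j)-L(\bar\mu_j)\le L(\hat f_j)-L_{s+1}.$$
The average over $s$ is at most $(L_0-L_K)/K+1/(4K)\le2/K$. For the outcome $x_i$ we have $L_s=0$, so $\mathbb E\|\hat f^{(i)}-x_i\|_1\le1/2$ and $\mathrm{acc}\ge1/2$. ∎

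For a sufficiently small constant error, a constant number of shared bits thus lowers the sample complexity from $e^{\Omega(m)}$ to $O(\log m)$.

## 5 Connections to Approximate Boolean Algebras

Write $d(A,B)=\mu(A\triangle B)$. Call a nonempty family $\mathcal E$ of subsets of $\mathcal X$ *$\varepsilon$-closed* if
$$d\big(\mathcal X\setminus(A\cap B),\ \mathcal E\big)\le\varepsilon\qquad\text{for all }A,B\in\mathcal E .$$
This operation is NAND, so a $0$-closed family is a Boolean algebra, that is, the family of unions of cells of a partition. Appendix B shows that the sets on which a jointly calibrated learner is always nearly unbiased form an approximately closed family.

Let $\Lambda_{\mathcal Q}(B)=\|B-\mathsf E_{\mathcal Q}B\|_1$ measure how far $B$ is from being a union of cells.

**Theorem 5.1 (Stability of Boolean algebras).** *If $\mathcal E$ is $\varepsilon$-closed, there is a partition $\mathcal Q$ such that:*

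1. *every $B\in\mathcal E$ has $\Lambda_{\mathcal Q}(B)\le C\varepsilon$;*
2. *for every union of cells $S$, there is a random $B\in\mathcal E$ with*
$$\mathbb E_{x\sim\mu}\Big(\Pr_B[B(x)\ne S(x)]-\tfrac18\Big)_+\le C\varepsilon .$$

For $0<\varepsilon\le1/2$, it follows that $\mathcal E$ is within Hausdorff distance $O(\varepsilon\log(1/\varepsilon))$ of a Boolean algebra. Indeed, the majority of $O(\log(1/\varepsilon))$ independent copies of $B$ has expected distance $O(\varepsilon)$ from $S$. Majority has circuits of linear size, and each gate costs $\varepsilon$.

The difficulty is that a union of cells may require an arbitrarily large circuit, so errors cannot be summed gate by gate. The proof in Appendix A uses one random circuit of constant size, and finds a distribution on $\mathcal E$ that this circuit preserves up to rounding. At such a fixed point, most individuals fall into tight clusters. The values on different clusters must then have nearly full joint entropy, since otherwise the circuit would increase it.

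## 6 Conclusions

We have characterized the independent learners whose scores can always be combined efficiently by a weighted sum:

- They approximate averages over a partition fixed in advance, and their plug-in frontier is that of the partition.
- Learners that select features from limited data have a constant worst-case inefficiency.
- A seed with $K$ values reduces the best achievable squared calibration error to $\Theta(1/K)$.

These results have limits. They concern guarantees over all outcome distributions, so a correct model of the outcomes can avoid them. Learners trained on the same random sample can extract a shared seed from it, and are not independent in our sense. Finally, the universal constants are large, and we have not tried to optimize them.

## A Proofs for the Stability of Boolean Algebras

Entropies are in bits, $h$ is the binary entropy function, and Boolean operations act coordinatewise. For a random $A\in\{0,1\}^T$, write $A_I$ for its restriction to $I\subseteq T$ and $\operatorname{def}(A)=|T|-H(A)$ for its entropy deficiency. Adding an independent vector modulo 2 cannot increase deficiency.

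### A.1 Entropy Lemmas

**Lemma A.1 (Restoring density).** *For any random $A\in\{0,1\}^T$, there are a jointly distributed random set $F\subseteq T$ and a deterministic set $T_1\subseteq T$ with the following properties, where $\Theta=(F,A_F)$.*

(a) *$|T_1|\le8\operatorname{def}(A)$, the set $F$ always contains $T_1$, and $\Pr[x\in F]\le\frac12$ for $x\notin T_1$.*

(b) *Given any value of $\Theta$ of positive probability, and any $I\subseteq T\setminus F$, each value of $A_I$ has probability at most $2^{-3|I|/4}$.*

*Proof.* Let $\psi(q)=\max(3q/4,\ q-1/8)$ and $q_x=\Pr[x\in F]$. Over the compact set of joint laws of $(A,F)$ with the given law of $A$, maximize the continuous function
$$\Phi=H(A\mid\Theta)+\sum_{x\in T}\psi(q_x).$$
Among the maximizers, choose one for which $T_1=\{x:q_x=1\}$ is largest.

(a) Suppose $1/2<q_x<1$, and replace $F$ by $F\cup\{x\}$. The new $\Theta$ is a function of $(\Theta,A(x))$, so the entropy term falls by at most $H(A(x)\mid\Theta)\le1-q_x$. The sum rises by exactly $1-q_x$. This contradicts the choice of maximizer.

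Comparison with $F=\emptyset$ gives $\Phi\ge H(A)$, while $H(A\mid\Theta)\le\sum_x(1-q_x)$. Hence
$$\operatorname{def}(A)\ge\sum_x\big(q_x-\psi(q_x)\big)\ge|T_1|/8 .$$

(b) Suppose that $q=\Pr[A_I=a\mid\Theta=\theta]>2^{-3|I|/4}$, and let $\beta=\Pr[\Theta=\theta]$. Let $J$ indicate that $\Theta=\theta$, that $A_I=a$, and that an independent coin of bias $\tau$ lands heads. Add $I$ to $F$ when $J=1$.

The new $\Theta$ is a function of $(\Theta,J)$. The entropy term therefore falls by at most
$$H(J\mid\Theta)-H(J\mid A,\Theta)=\beta\,[h(\tau q)-q\,h(\tau)]=\beta\tau q\log_2(1/q)+o(\tau).$$
The sum rises by at least $\frac34\beta\tau q|I|$. For small $\tau$ this increases $\Phi$, a contradiction. ∎

**Lemma A.2 (Raising entropy).** *Suppose $\operatorname{def}(A_I)\le\gamma|I|$ for every $I\subseteq T$. Form*
$$Z=A_0\oplus\bigoplus_{i=1}^{100}A_iA_i'$$
*from 201 independent copies of $A$. Then $\operatorname{def}(Z)\le(8\gamma^2+2^{-9})|T|$.*

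*Proof.* Attach to each copy, independently, the set given by Lemma A.1. Call these sets $F_i,F_i'$, and let $\boldsymbol\Theta$ collect the 201 corresponding values of $\Theta$. Put $T_2=T\setminus T_1$. Since $\boldsymbol\Theta$ determines $Z_{T_1}$, the chain rule gives
$$\operatorname{def}(Z)\le\operatorname{def}(Z_{T_1})+|T_2|-H(Z_{T_2}\mid\boldsymbol\Theta).\tag{1}$$
The summand $A_0$ ensures that $\operatorname{def}(Z_{T_1})\le\gamma|T_1|\le8\gamma^2|T|$.

Condition on $\boldsymbol\Theta$; the copies remain independent. For $I\subseteq T_2$, let $I_i=I\setminus(F_i\cup F_i')$. At each coordinate of $I\setminus I_i$, at least one factor of $A_iA_i'$ is fixed. Thus, for some sign-valued functions $s,s'$,
$$(-1)^{\sum_{x\in I}A_i(x)A'_i(x)}=s(A_i)\,s'(A_i')\,(-1)^{\sum_{x\in I_i}A_i(x)A_i'(x)} .$$
The conditional expectation of this sign is $u^\top\mathbf Hu'$. Here $\mathbf H$ is the Hadamard matrix indexed by $\{0,1\}^{I_i}$, the vector $u$ has entries $u(a)=\mathbb E[s(A_i)\,\mathbb I((A_i)_{I_i}=a)\mid\boldsymbol\Theta]$, and $u'$ is defined similarly.

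By Lemma A.1(b), $u$ and $u'$ have squared Euclidean length at most $2^{-3|I_i|/4}$. The operator norm of $\mathbf H$ is $2^{|I_i|/2}$, so $|u^\top\mathbf Hu'|\le2^{-|I_i|/4}$.

Let $k_x$ count the indices $i\ge1$ with $x\notin F_i\cup F_i'$. Multiplying over $i$ gives
$$\chi(I):=\Big|\mathbb E\big[(-1)^{\sum_{x\in I}Z(x)}\mid\boldsymbol\Theta\big]\Big|\le\prod_{x\in I}2^{-k_x/4}.$$
Shannon entropy is at least collision entropy. By Parseval's identity, the conditional deficiency of $Z_{T_2}$ is therefore at most
$$\log_2\sum_{I\subseteq T_2}\chi(I)^2\le\sum_{x\in T_2}\log_2(1+2^{-k_x/2})\le2\sum_{x\in T_2}2^{-k_x/2}.$$

For $x\in T_2$, the variable $k_x$ is binomial with 100 trials and success probability at least $1/4$. Hence
$$\mathbb E\,2^{-k_x/2}\le\big(\tfrac34+\tfrac14\cdot2^{-1/2}\big)^{100}\le0.93^{100}<2^{-10}.$$
Substituting in (1) proves the lemma. ∎

**Lemma A.3 (Coupling).** *If $\operatorname{def}(A_I)\le|I|/128$ for every $I\subseteq T$, then $A$ can be coupled with a uniform $U\in\{0,1\}^T$ so that $\Pr[A(x)\ne U(x)]\le1/16$ for every $x\in T$.*

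*Proof.* By the minimax theorem, it suffices to bound the weighted error for each probability vector $\omega$ on $T$. Order the coordinates by decreasing weight. Let $q_i$ be the conditional probability that $A(i)=1$ given the earlier coordinates, and put $d_i=1-\mathbb E\,h(q_i)$. The hypothesis gives $\sum_{i\le k}d_i\le k/128$ for every $k$. Summation by parts yields $\sum_i\omega_id_i\le1/128$.

Using independent uniform $\xi_i\in[0,1]$, generate $A(i)=\mathbb I(\xi_i\le q_i)$ and $U(i)=\mathbb I(\xi_i\le\frac12)$. Since $1-h(q)\ge2(q-\frac12)^2$, the weighted error is
$$\sum_i\omega_i\,\mathbb E|q_i-\tfrac12|\le\Big(\tfrac12\sum_i\omega_id_i\Big)^{1/2}\le\tfrac1{16}.\qquad∎$$

### A.2 Constructing a Partition from a Fixed Point

We use two elementary facts. First, suppose $Y$ is computed from members of an $\varepsilon$-closed family $\mathcal E$ by $k$ NAND gates. Then
$$d(Y,\mathcal E)\le k\varepsilon.\tag{2}$$
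To see this, round each gate's output to $\mathcal E$ in turn. The computation is correct outside the $k$ sets on which rounding made a change.

Second, draw $x\sim\mu$, and then draw $x'$ from $\mu$ conditioned on the $\mathcal Q$-cell of $x$. Then $\Lambda_{\mathcal Q}(B)=\Pr[B(x)\ne B(x')]$. It follows that $\Lambda_{\mathcal Q}$ is 2-Lipschitz with respect to $d$. Also, rounding $B$ to its majority value on each cell moves it by at most $\Lambda_{\mathcal Q}(B)$.

We say that a set *separates* two points if it contains exactly one of them.

**Proposition A.4.** *There is a universal $C_1$ such that, for every $\varepsilon$-closed $\mathcal E$ and every distribution $\lambda$ on $\mathcal E$, some partition $\mathcal Q$ satisfies the following.*

(a) *$\mathbb E_{B\sim\lambda}\Lambda_{\mathcal Q}(B)\le C_1\varepsilon$.*

(b) *There are a set $G$ with $\mu(G)\ge1-C_1\varepsilon$ and a distribution $\nu$ on $\mathcal E$ such that $A\sim\nu$ separates any two points of $G$ in different cells with probability at least $1/5$.*

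(c) *Part 2 of Theorem 5.1 holds with constant $C_1$.*

*Proof.* **Step 1: the fixed point.** Given a distribution $\nu$ on $\mathcal E$, construct these objects independently:

- a set $B\sim\lambda$, sets $V_1,\dots,V_8\sim\nu$, and uniform bits $\xi_0,\dots,\xi_9$;
- a set $M=(V\cap N)\cup(N'\setminus V)$, where $V,N,N'\sim\nu$ are independent;
- a set $Z$ formed from 201 draws from $\nu$, as in Lemma A.2.

Put
$$Y=\xi_0\oplus\bigoplus_{i=1}^8\xi_iV_i\oplus\xi_9B\oplus M\oplus Z .$$
For each value of the bits, this takes fewer than 1000 NAND gates. Let $Y^\circ$ be the member of $\mathcal E$ nearest to $Y$, with ties broken in a fixed order.

The map $\nu\mapsto\operatorname{Law}(Y^\circ)$ is a polynomial map from a finite-dimensional simplex to itself. By Brouwer's theorem it has a fixed point. Fix this $\nu$, let $A\sim\nu$, and define
$$e_x=\Pr[Y(x)\ne Y^\circ(x)],\qquad G=\{x:e_x\le10^{-4}\}.$$
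By (2), $\mathbb E_xe_x\le1000\varepsilon$. By Markov's inequality, $\mu(\mathcal X\setminus G)=O(\varepsilon)$.

**Step 2: clusters.** Let $\rho(x,x')$ and $b(x,x')$ be the probabilities that $A$ and $B$, respectively, separate $x$ and $x'$. If one of $B,V_1,\dots,V_8$ separates them, then $Y$ does so with conditional probability $1/2$. Since $Y^\circ\sim\nu$,
$$\rho+e_x+e_{x'}\ge\tfrac12\max\{\,b,\ 1-(1-\rho)^8\,\}.$$
By concavity, $\frac12(1-(1-\rho)^8)\ge2\rho$ on $[0,1/5]$. Therefore
$$\rho(x,x')\le\tfrac15\quad\Longrightarrow\quad\rho(x,x')\le e_x+e_{x'}\ \text{ and }\ b(x,x')\le4(e_x+e_{x'}).\tag{3}$$

Because $\rho$ satisfies the triangle inequality, (3) shows that $\rho\le1/5$ is an equivalence relation on $G$. Let $\mathcal Q$ consist of its classes, together with $\mathcal X\setminus G$ if that set is nonempty. This proves (b).

In each class, choose a representative minimizing $e_x$. Let $R$ be the set of representatives and $z(x)$ the representative of $x\in G$. By (3),
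$$\rho(x,z(x))\le2e_x,\qquad b(x,z(x))\le8e_x.\tag{4}$$
The set $\{x\in G:B(z(x))=1\}$ is a union of cells. Its expected distance from $B$ is at most $\mu(\mathcal X\setminus G)+8\,\mathbb E_xe_x=O(\varepsilon)$. This proves (a).

**Step 3: the representatives have nearly full entropy.** Let $\delta=1/128$ and $D(T)=\operatorname{def}(A_T)$. We claim that
$$D(T)\le\delta|T|\qquad\text{for all }T\subseteq R.\tag{5}$$
The vector $Y_T$ is determined by $Y_T^\circ$ and the positions where they differ. Since $Y^\circ\sim\nu$ and $h(10^{-4})<\delta/5$,
$$D(T)\le\operatorname{def}(Y_T)+\tfrac15\delta|T|.\tag{6}$$

Suppose $T$ is a minimal counterexample to (5). The bit $\xi_0$ makes each $Y(x)$ uniform, so (6) forces $|T|\ge2$. By (b), the set $V$ splits $T$ into two proper subsets with probability at least $1/5$. Conditioning on $V$, and using minimality together with $D(T)>\delta|T|$, we obtain
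$$\operatorname{def}(Y_T)\le\operatorname{def}(M_T)\le\mathbb E_V\big[D(T\cap V)+D(T\setminus V)\big]\le\tfrac45D(T)+\tfrac15\delta|T| .$$
With (6), this gives $D(T)\le2\delta|T|$.

Lemma A.2 now applies to $A_T$ with $\gamma=2\delta$. It yields
$$\operatorname{def}(Y_T)\le\operatorname{def}(Z_T)\le(32\delta^2+2^{-9})|T|=\tfrac12\delta|T| .$$
By (6) again, $D(T)\le\frac7{10}\delta|T|$. This contradiction proves (5).

**Step 4: approximating every union of cells.** By (5) and Lemma A.3, we can couple $A\sim\nu$ with a uniform $U\in\{0,1\}^R$ so that they disagree at each representative with probability at most $1/16$.

Let $S$ be a union of cells. The vector $U'=U\oplus S_R$ is also uniform. Draw $A'$ given $U'$ from the same coupling, so that $A'\sim\nu$. Let $B^*$ be a member of $\mathcal E$ nearest to $A\oplus A'$. For $x\in G$, a union bound and (4) give
$$\Pr[B^*(x)\ne S(x)]\le\tfrac18+4e_x+\Pr[B^*(x)\ne(A\oplus A')(x)].$$
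The last two terms have $\mu$-average $O(\varepsilon)$, by Step 1 and (2). The complement of $G$ has mass $O(\varepsilon)$. This proves (c). ∎

### A.3 Proof of Theorem 5.1

Call a partition *admissible* if it satisfies (b) and (c) of Proposition A.4. These conditions do not involve $\lambda$. By (a) and the minimax theorem for finite games, there is a random admissible partition $\mathcal Q$ with
$$\mathbb E\,\Lambda_{\mathcal Q}(B)\le C_1\varepsilon\qquad\text{for every }B\in\mathcal E.\tag{7}$$
It remains to replace it by a single partition.

Let $\mathcal Q'$ be an independent copy, and let $\nu'$ be a distribution witnessing (b) for it. Let $\Delta(\mathcal Q,\mathcal Q')$ be the probability that the pair $(x,x')$ defining $\Lambda_{\mathcal Q}$ lies in two different cells of $\mathcal Q'$. By (b),
$$\Delta(\mathcal Q,\mathcal Q')\le2C_1\varepsilon+5\,\mathbb E_{A\sim\nu'}\Lambda_{\mathcal Q}(A).$$
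By independence and (7), the expectation of the right side is at most $7C_1\varepsilon$. Fix a value of $\mathcal Q$ with $\mathbb E_{\mathcal Q'}\Delta(\mathcal Q,\mathcal Q')\le7C_1\varepsilon$.

For any $B\in\mathcal E$, let $B'$ be its majority rounding on $\mathcal Q'$. Then
$$\Lambda_{\mathcal Q}(B)\le2d(B,B')+\Lambda_{\mathcal Q}(B')\le2\Lambda_{\mathcal Q'}(B)+\Delta(\mathcal Q,\mathcal Q').$$
Averaging over $\mathcal Q'$ gives $\Lambda_{\mathcal Q}(B)\le9C_1\varepsilon$, which is part 1. Part 2 holds because $\mathcal Q$ is admissible. ∎

## B Proofs for the Characterization of Learners

### B.1 Proof of Theorem 4.1

We first show that $\mathrm{scal}\le5\,\mathrm{hist}$. Let $\mathcal Q$ attain $\mathrm{hist}$. In the definition of $\mathrm{scal}$, replace the arguments of $\phi$ by $\mathsf E_{\mathcal Q}f_{\mathsf P}$ and $\mathsf E_{\mathcal Q}f_{\mathsf W}$. Since $|f_j-\hat f_j|\le2$, this changes the expectation by at most $4\,\mathrm{hist}$. The new test is constant on cells, so its expected correlation with $f_j-\hat f_j$ is at most $\mathrm{hist}$ in absolute value.

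For the upper bounds, suppose that $\mathrm{cal}\le\varepsilon$ or $\mathrm{scal}\le\varepsilon^2$, with $\varepsilon>0$. We show that $\mathrm{hist}=O(\varepsilon)$. Since $\mathrm{hist}\le2$, we may assume $\varepsilon\le1$.

For a label law $\ell$, let $f_\ell$ be its conditional mean. Let $g_\ell=\mathbb E\hat f_{\mathsf P}$ be the mean output of the profit learner on $\ell$. Define the seminorm
$$\|u\|_*=\sup_\ell|\langle f_\ell-g_\ell,u\rangle|,$$
and note that $\|u\|_*\le2\|u\|_1$.

**Step 1: the scores concentrate.** Run both learners on $\ell$. If $\mathrm{cal}\le\varepsilon$, then $\bar\mu_{\mathsf P}=\bar\mu_{\mathsf W}$ gives $\mathbb E\|\hat f_{\mathsf P}-\hat f_{\mathsf W}\|_1\le2\varepsilon$. If $\mathrm{scal}\le\varepsilon^2$, apply the test $\phi(a,b)=(a-b)/2$ to both residuals and subtract. This gives $\mathbb E\|\hat f_{\mathsf P}-\hat f_{\mathsf W}\|_2^2\le4\varepsilon^2$, and hence the same $L_1$ bound. By independence, Jensen's inequality and the triangle inequality,
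$$\mathbb E\|\hat f_{\mathsf W}-g_\ell\|_1\le2\varepsilon,\qquad\mathbb E\|\hat f_{\mathsf P}-g_\ell\|_1\le4\varepsilon.\tag{8}$$

**Step 2: level sets have small seminorm.** If $\mathrm{cal}\le\varepsilon$, let $\phi_t(a)=\mathbb I(a\ge t)$. Otherwise, let $\phi_t$ be the ramp that rises linearly from 0 at $t-\varepsilon$ to 1 at $t$.

Run the welfare learner on $\ell$ and the profit learner on any $\ell'$. By independence,
$$\langle f_{\ell'}-g_{\ell'},\ \mathbb E\phi_t(\hat f_{\mathsf W})\rangle=\mathbb E\langle f_{\ell'}-\hat f_{\mathsf P},\ \phi_t(\hat f_{\mathsf W})\rangle .$$
In either case, the right side has absolute value at most $\varepsilon$. Thus $\|\mathbb E\phi_t(\hat f_{\mathsf W})\|_*\le\varepsilon$. The constant test likewise gives $\|1\|_*\le\varepsilon$.

For $a,b\in[-1,1]$ we have $\int_{-1}^1|\phi_t(a)-\mathbb I(b\ge t)|\,dt\le|a-b|+\varepsilon/2$. Writing $L_{\ell,t}=\{g_\ell\ge t\}$ and using (8), we get
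$$\int_{-1}^1\|L_{\ell,t}\|_*\,dt\le2\varepsilon+2\big(2\varepsilon+\tfrac\varepsilon2\big)=7\varepsilon=:\kappa.\tag{9}$$
Since $g_\ell=-1+\int_{-1}^1L_{\ell,t}\,dt$, it follows that $\|g_\ell\|_*\le2\kappa$. Therefore
$$\|f_\ell-g_\ell\|_2^2\le\|f_\ell\|_*+\|g_\ell\|_*\le\|f_\ell\|_*+2\kappa.\tag{10}$$

**Step 3: an approximately closed family.** Let
$$\mathcal E=\{B\subseteq\mathcal X:\|B\|_*\le2\kappa\},$$
which contains $\emptyset$. Take any $f:\mathcal X\to\{-1,0,1\}$, and let $\ell$ be the noiseless law $y=f(x)$. By (9), some $t\in[-3/4,-1/4]$ has $L_{\ell,t}\in\mathcal E$. This set differs from $\{f\ge0\}$ only where $|f-g_\ell|\ge1/4$. By (10),
$$d(\{f\ge0\},\mathcal E)\le16(\|f\|_*+2\kappa).$$
Taking $f=1-A-B$ for $A,B\in\mathcal E$ shows that $\mathcal E$ is $112\kappa$-closed. Taking $f=B-1$ for an arbitrary set $B$ gives
$$d(B,\mathcal E)\le16(\|B\|_*+3\kappa).\tag{11}$$

**Step 4: identifying the scores.** Let $\mathcal Q$ be the partition that Theorem 5.1 gives for $\mathcal E$. By part 1 of that theorem and (11), every set $B$ satisfies $\Lambda_{\mathcal Q}(B)\le32\|B\|_*+O(\kappa)$. Integrating over level sets and using (9),
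$$\|g_\ell-\mathsf E_{\mathcal Q}g_\ell\|_1\le\int_{-1}^1\Lambda_{\mathcal Q}(L_{\ell,t})\,dt=O(\kappa).\tag{12}$$

Next let $r=\mathsf E_{\mathcal Q}(f_\ell-g_\ell)$, so that $|r|\le2$ and $|\langle r,1\rangle|\le\kappa$. For every $B\in\mathcal E$,
$$|\langle r,B\rangle|=|\langle f_\ell-g_\ell,\mathsf E_{\mathcal Q}B\rangle|\le\|B\|_*+2\Lambda_{\mathcal Q}(B)=O(\kappa).$$
Apply part 2 of Theorem 5.1 to $S=\{r\ge0\}$, and write $a_x=\Pr[B(x)\ne S(x)]$ for the resulting random set. Then
$$O(\kappa)\ge\mathbb E\langle r,2B-1\rangle=\mathbb E_x\big[|r(x)|(1-2a_x)\big]\ge\tfrac34\|r\|_1-4\,\mathbb E_x\big(a_x-\tfrac18\big)_+ .$$
Hence $\|r\|_1=O(\kappa)$.

Together with (12), this gives $\|g_\ell-\mathsf E_{\mathcal Q}f_\ell\|_1=O(\kappa)$ for every $\ell$. By (8), $\mathrm{hist}=O(\varepsilon)$. ∎

### B.2 General Feature Spaces

If the profit learner uses $n<\infty$ samples, Theorem 4.1 holds on any probability space, with $\mathrm{hist}$ defined as an infimum over finite measurable partitions. Finiteness of $\mathcal X$ was used only to invoke Theorem 5.1, so it suffices to replace $\mathcal E$ by a finite subfamily.

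For $B\in\mathcal E$, train the profit learner on the noiseless outcome $f=B-1$. By (8) and (10), $\mathbb E\|\hat f_{\mathsf P}-f\|_2^2\le14\kappa$. With probability at least $1/2$, the set $\{\hat f_{\mathsf P}\ge-1/2\}$ is therefore within $112\kappa$ of $B$.

Once the training features and internal randomness are fixed, there are at most $2^n$ such outputs. Any subfamily of $\mathcal E$ with pairwise distances above $224\kappa$ consequently has at most $2^{n+1}$ members.

A maximal such subfamily $\mathcal E_0$ is finite, approximates every member of $\mathcal E$ within $224\kappa$, and is $336\kappa$-closed. Apply Theorem 5.1 to $\mathcal E_0$ on the finite space of its positive-mass atoms. Part 1 extends to $\mathcal E$ because $\Lambda_{\mathcal Q}$ is 2-Lipschitz, and part 2 extends because $\mathcal E_0\subseteq\mathcal E$. Step 4 then applies unchanged, with constants independent of $n$. ∎
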